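# A Short Proof of the Inference Theorem for Locally Threshold Testable Languages in Strict Sense

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ruiz, España and García gave a state-merging algorithm which, for a fixed finite alphabet and given integers $k,r\ge1$, identifies the $k$-testable languages in strict sense with threshold $r$ in the limit from positive data. We give a short, self-contained proof of this theorem for the same algorithm and the whole family. One counting identity shows that the algorithm never accepts a word outside the target, and monotonicity gives convergence. The proof needs no auxiliary language, no auxiliary automaton and no structurally complete sample. As a by-product we obtain an automaton for the smallest language of the family that contains a given nonempty sample.

## 1 Introduction

A language is *$k$-testable in strict sense with threshold $r$*, or $(k,r)$-*TTSS*, if membership is decided by three tests: how a word begins, how it ends, and whether certain factors of length at most $k$ occur in it too often. Ruiz, España and García [7] introduced these languages. The case $r=1$ is that of the $k$-testable languages in strict sense, whose inference was studied by García and Vidal [2].

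For fixed $k$ and $r$ the family is finite, so the mere existence of a learner is immediate. The main result of [7] is that a specific state-merging algorithm, $(k,r)$-*TTSSI*, identifies the family. The argument given there has four stages:

1. Construct the smallest language of the family that contains the sample.
2. Build an automaton for that language and verify it by two inductions.
3. Embed the output of the algorithm in that automaton.
4. Appeal to a structurally complete sample to obtain equality.

We dispense with these stages by comparing the output directly with the target. An accepted word shares its beginning with a sample word, its ending with a sample word, and its restricted counts with a prefix of a sample word. It therefore passes the three tests. Moreover, the output changes only finitely often and always accepts the data, so its final value is correct.

The algorithm is due to [7], as is the idea that a state records a suffix and a vector of counts. Convergence by growth inside a finite set is a standard argument. It appears in Heinz's string extension learning [4], which Heinz, Kasprzik and Kötzing extended to lattices [5]. Closest to our treatment is the work of Heinz and Rogers [6], whose learners keep those parts of automata, fixed in advance, that the data use.

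These general results do not by themselves give the theorem. The merging relation of $(k,r)$-TTSSI varies with the sample, and its conjectures need not belong to the family (Section 4.3). Apart from [7], we know of no proof for this algorithm, although we have not seen the earlier report [1].

The whole proof is in Section 4.2 and uses only the elementary facts (1) and (2) below. Section 5, on which it does not depend, recovers the first two stages of [7] and corrects two details in them.

## 2 Preliminaries and Notation

### 2.1 Formal languages

Fix a finite alphabet $\Sigma$ and integers $k,r\ge1$. We write $\lambda$ for the empty word, $\Sigma_1^k$ for the set of nonempty words of length at most $k$, and $\Pr(S)$ for the set of prefixes of words in $S$. The number of occurrences of $w$ in $x$, overlaps included, is $|x|_w$. A deterministic finite automaton (DFA) may have undefined transitions.

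Call a word *short* if its length is less than $k-1$, and *long* otherwise. For a long word $x$, let $i(x)$ and $f(x)$ be its prefix and its suffix of length $k-1$. For a short word put $f(x)=x$. Thus

$$f(u)=f(v)\ \text{ and }\ u\text{ short}\quad\Longrightarrow\quad u=v. \tag{1}$$

An occurrence of $w\in\Sigma_1^k$ in $x$ either lies inside $f(x)$ or begins exactly one occurrence of a factor of length $k$, and not both. Hence

$$|x|_w=|f(x)|_w+\sum_{t\in w\Sigma^{k-|w|}}|x|_t. \tag{2}$$

### 2.2 Inference from positive data

A *sample* of $L$ is a nonempty finite subset of $L$. A *positive presentation* of $L$ is a sequence $x_1,x_2,\dots$, possibly with repetitions, whose set of terms is $L$. Put $S_n=\{x_1,\dots,x_n\}$.

Following Gold [3], an algorithm *identifies $L$ in the limit* if, for every positive presentation of $L$, its outputs on $S_1,S_2,\dots$ are eventually one and the same automaton, and that automaton accepts $L$.

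## 3 Locally Threshold Testable Languages in Strict Sense

A language $L$ is $(k,r)$-*TTSS* [7] if there are sets $I,F\subseteq\Sigma^{k-1}$, a set $R\subseteq\Sigma_1^k$ of *restricted factors*, and bounds $g:R\to\{0,\dots,r-1\}$ such that a long word $x$ belongs to $L$ exactly when

$$i(x)\in I,\qquad f(x)\in F,\qquad |x|_w\le g(w)\ \text{ for all }w\in R. \tag{3}$$

The short words of $L$ are arbitrary. In particular, they need not obey the bounds.

*Example 1.* Over $\{a,b\}$, the language $a^+\cup a^+ba^+$ is $(2,2)$-TTSS, with $I=F=\{a\}$, $R=\{b\}$ and $g(b)=1$.

## 4 Inference of $(k,r)$-TTSS Languages from Positive Data

### 4.1 The algorithm

Given a sample $S$, let

$$T(S)=\{w\in\Sigma_1^k:\ |y|_w<r\text{ for all }y\in S\},$$

and give every word $u\in\Sigma^*$ the *label*

$$\langle u\rangle=\bigl(f(u),\ (|u|_w)_{w\in T(S)}\bigr).$$

The algorithm of [7, Fig. 1] takes the prefix tree of $S$, declares a prefix $u$ final when $f(u)\in f(S)$, and merges prefixes with equal labels. Naming each merged state by its label gives the description in Figure 1.

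> **Input:** $k$, $r$ and a sample $S$.
>
> **Output:** the automaton $A(S)$ with
>
> - states $\langle u\rangle$, for $u\in\Pr(S)$;
> - initial state $\langle\lambda\rangle$;
> - transitions $\langle u\rangle\xrightarrow{a}\langle ua\rangle$, for $a\in\Sigma$ and $ua\in\Pr(S)$;
> - final states $\langle u\rangle$, for $u\in\Pr(S)$ with $f(u)\in f(S)$.

**Fig. 1.** The algorithm $(k,r)$-TTSSI.

### 4.2 Correctness

**Lemma 1.** *$A(S)$ is deterministic, and a path that reads $x$ from the initial state ends in $\langle x\rangle$.*

*Proof.* Appending a letter $a$ to $u$ adds one to the count of each $w\in\Sigma_1^k$ that is a suffix of $f(u)a$, and leaves the other counts unchanged. Also $f(ua)=f(f(u)a)$. So $\langle u\rangle$ and $a$ determine $\langle ua\rangle$. Hence, for any word $u$, an $a$-transition leaving $\langle u\rangle$ can only lead to $\langle ua\rangle$. □

**Theorem 1.** *Let $L$ be a $(k,r)$-TTSS language.*

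*(a) Every sample $S$ of $L$ satisfies $S\subseteq L(A(S))\subseteq L$.*

*(b) The algorithm $(k,r)$-TTSSI identifies $L$ in the limit from positive data.*

*Proof.* (a) The first inclusion holds by construction. Let $x$ be accepted by $A(S)$. By Lemma 1, $\langle x\rangle$ is a final state, so $f(x)\in f(S)$. If $x$ is short, (1) gives $x\in S\subseteq L$. If $x$ is long, we check the three tests in (3).

*Suffix.* A sample word $y$ with $f(y)=f(x)$ is long, so $f(x)\in F$.

*Prefix.* By (1), no short word shares its label with another word. The first $k-1$ transitions that read $x$ therefore follow the prefix tree. So $i(x)$ is a prefix of a sample word, and $i(x)\in I$.

*Counts.* Write $\langle x\rangle=\langle u\rangle$, where $u$ is a prefix of some $y\in S$. Both $u$ and $y$ are long. Let $w\in R$. Every $t\in w\Sigma^{k-|w|}$ belongs to $T(S)$, since a sample word with at least $r$ occurrences of $t$ would be long and have more than $g(w)$ occurrences of $w$. The right side of (2) is thus the same for $x$ and $u$, and
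$$|x|_w=|u|_w\le|y|_w\le g(w).$$

(b) Along a positive presentation the finite sets $T(S_n)$ can only shrink, so they are eventually constant. From then on the labelling is fixed, and the sets of states, transitions and final states of $A(S_n)$ can only grow. They lie in fixed finite sets, because a state consists of a word of length less than $k$ and counts less than $r$. Hence $A(S_n)$ is eventually a fixed automaton $A$. By (a),
$$L=\bigcup_n S_n\subseteq L(A)\subseteq L. \qquad\square$$

### 4.3 Examples of run

Take the language of Example 1, with $x_1=aba$ and $x_2=aaabaaa$. At first $T(S_1)=\{b,aa,ab,ba,bb\}$, and the output is the path

$$\langle\lambda\rangle\xrightarrow{a}\langle a\rangle\xrightarrow{b}\langle ab\rangle\xrightarrow{a}\langle aba\rangle,$$

with final states $\langle a\rangle$ and $\langle aba\rangle$. The second word removes $aa$ from the counted factors and adds an $a$-loop at both final states. The output now accepts $a^+\cup a^+ba^+$ and never changes again.

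Intermediate conjectures may lie outside the family. For $k=1$, $r=2$ and $S=\{ab\}$, the output accepts $\{\lambda,a,ab\}$, whereas every $(1,2)$-TTSS language containing $ab$ contains $ba$.

## 5 The Smallest $(k,r)$-TTSS Language Containing a Sample

### 5.1 The language

Let $S'$ be the set of long words of a sample $S$. Let $M(S)$ have the same short words as $S$, and define its long words by (3) with

$$I=i(S'),\qquad F=f(S'),\qquad R=T(S'),\qquad g(w)=\max_{y\in S'}|y|_w,$$

where an empty maximum is $0$. Clearly $S\subseteq M(S)$. Suppose that a $(k,r)$-TTSS language $L\supseteq S$ is described by $(I',F',R',g')$. Then $I\subseteq I'$, $F\subseteq F'$, $R'\subseteq R$, and $g\le g'$ on $R'$. Hence $M(S)\subseteq L$.

This is the construction of [7, Section 4], except that short words do not contribute to the counts. The change is necessary. For $k=4$, $r=2$ and $S=\{aa,abbb,bbba\}$, counting in $aa$ would lift the restriction on $a$ and admit $abbba$. Yet $aa$ and the long words with at most one $a$ form a $(4,2)$-TTSS language that contains $S$ and excludes $abbba$.

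### 5.2 The automaton

Let $L$ be a nonempty $(k,r)$-TTSS language, for instance $M(S)$, described by $(I,F,R,g)$. Let $E$ be its set of short words, and form labels using $R$ in place of $T(S)$. Allow the transition $\langle u\rangle\xrightarrow{a}\langle ua\rangle$ when both of the following hold:

- (i) if $u$ is short, then $ua\in\Pr(I\cup E)$;
- (ii) if $ua$ is long, then $|ua|_w\le g(w)$ for all $w\in R$.

Both conditions depend only on $\langle u\rangle$ and $a$. Let $B$ be the part reachable from $\langle\lambda\rangle$, with $\langle u\rangle$ final when $f(u)\in F\cup E$.

**Proposition 1.** *$B$ is a DFA accepting $L$.*

*Proof.* As in Lemma 1, $B$ is deterministic, and reading $x$ can only lead to $\langle x\rangle$. It is finite by (ii). A short word is accepted exactly when it belongs to $E$.

Along a long word $x$, condition (i) amounts to $i(x)\in I$. For $k=1$ both are automatic, since $L\ne\emptyset$. Condition (ii) amounts to the bounds on $x$ itself, since counts never decrease along a word. The last state is final exactly when $f(x)\in F$. These are the tests (3). □

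When only factors of length $k$ are restricted, this gives [7, Proposition 1]. When shorter factors are restricted too, their counts must also be updated at each step, which the transition rules printed in [7, Section 4.2] omit. For $k=r=2$ and $S=\{ab,ba\}$, those rules accept $aba$ although $g(a)=1$. Neither correction in this section affects the algorithm $(k,r)$-TTSSI.

## 6 Conclusions

The correctness of $(k,r)$-TTSSI rests on two observations. The data already witness every test that an accepted word has to pass, and the output can only grow once the set of counted factors has stopped shrinking. The resulting proof covers all $k,r\ge1$, restricted factors of every length up to $k$, and arbitrary short words. It gives convergence of the automaton itself as well as of its language.
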